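\documentclass{article}
\usepackage{times,amsmath,amsthm,amssymb,algorithm,algpseudocode}
\usepackage[margin=25truemm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\dist}{dist}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\e}{\mathbf e}
\newcommand{\z}{\mathbf z}

\title{\textbf{Partial Wasserstein Covering in Almost-Linear Time\\ for Datasets of Commensurable Sizes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Partial Wasserstein covering} selects $K$ candidate points whose addition to a development dataset most reduces its partial Wasserstein divergence from an application dataset.
The greedy algorithm has approximation ratio $1-1/e$, but it solves a transport problem for every candidate. The faster quasi-greedy algorithms give up this guarantee.
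We show that speed and guarantee can be obtained together in a broad regime.
Suppose that the costs are polynomially bounded integers, that there are at least as many candidates as application points, and that the ratio of the dataset sizes is an integer or has a subpolynomial denominator.
Then the \emph{exact} gains of all candidates can be computed in time almost linear in the size of the cost matrix. A randomized algorithm attains expected ratio $1-1/e-\epsilon$ in almost-linear \emph{total} time, for every fixed $\epsilon>0$ and every budget $K$.
The condition on the ratio can be dropped if $N_\text{dev}^2\le N_\text{app}$.
Two reductions, for general candidate sets, complement these results.
Any constant approximation is as hard as the orthogonal vectors problem. When $N_\text{app}=2N_\text{dev}-1$, a single exact greedy step is as hard as detecting a negative triangle.
\end{abstract}

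\section{Introduction}
Developers of a machine learning system need to know which patterns are common in real use but scarce in their own data.
Kawano, Koide, and Otaki~\cite{kawano} formalized this task as \emph{partial Wasserstein covering} (PWC).
They proved that its objective is monotone and submodular, so the greedy algorithm achieves the ratio $1-1/e$.
However, a greedy step needs the gain of every candidate, and each gain is the value of a large transport problem.
They therefore proposed \emph{quasi-greedy} algorithms, which solve one transport problem per step and estimate the gains from its dual solution.
The estimate is exact within the sensitivity range of the linear program, but a new point can carry enough mass to leave that range.
No approximation ratio was proved for these algorithms, and scalability was named as the main limitation of PWC.

Our question is the following. Can the guarantee of the greedy algorithm be obtained at the speed of the heuristics, or even at roughly the cost of computing the divergence once?

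In this paper, we answer it affirmatively when the dataset sizes are commensurable.
A new point takes over some application mass. This frees capacity at other points, which take over further mass, and so on.
Different candidates start different chains of reassignments. Nevertheless, all the chains can be confined to one sparse network: an existing point only ever needs the application points that it would take if \emph{its own} capacity were doubled.

Let $N$, $n$, and $M$ be the numbers of application, development, and candidate points, and write $N/n=p/q$ in lowest terms.
We assume that $M$ and the integer costs are polynomially bounded in $N$. No geometric assumption is made.
Our contributions are as follows.
\begin{itemize}
\item We compute the exact gains of all candidates deterministically in time
\begin{equation}\label{eq:T}
T=N^{o(1)}\cdot\min\bigl\{\,qN(qN+M),\ \ Nn^2+M(N+n^2)\,\bigr\}
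\end{equation}
(Theorem~\ref{thm:gains}). If $M\ge N$, and either $q=N^{o(1)}$ or $n^2\le N$, then $T=MN^{1+o(1)}$, which is almost linear in the size of the cost matrix. This covers the size ratios in all experiments of~\cite{kawano}, where $M=N$ and $N/n\in\{1,2\}$.
\item We obtain expected ratio $1-1/e-\epsilon$ from polylogarithmically many such computations, for fixed $\epsilon$ and any $K$ (Theorem~\ref{thm:approx}).
\item We give two lower bounds, by reduction and for general candidate sets. Orthogonal vectors reduces to any constant approximation with $N=n=M$ (Proposition~\ref{prop:ov}). Negative triangle detection reduces to one exact greedy step with $N=2n-1$ (Proposition~\ref{prop:tri}). In contrast, that step is almost linear for $N=2n$ and $M\ge N$.
\end{itemize}
Table~\ref{tab} compares the running times. The construction behind the first bound in Eq.~\eqref{eq:T} adapts the disjoint-paths algorithm of Bil\`o et al.~\cite{bilo}, and our selection rule is the adaptive sequencing of Balkanski et al.~\cite{brs}.

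\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
Algorithm & Guarantee & Time\\
\hline
Greedy~\cite{kawano} & $1-1/e$ & $KN^{3+o(1)}$\\
Stochastic greedy~\cite{lazier} & $1-1/e-\epsilon$ in expectation & $N^{3+o(1)}$\\
Quasi-greedy~\cite{kawano} & none given in~\cite{kawano} & $KN^{2+o(1)}$\\
\texttt{PW-greedy-sparse} (Theorem~\ref{thm:gains}) & $1-1/e$ & $KN^{2+o(1)}$\\
\texttt{PW-threshold-sparse} (Theorem~\ref{thm:approx}) & $1-1/e-\epsilon$ in expectation & $N^{2+o(1)}$\\
\hline
\end{tabular}
\caption{Running times for $M=N$, a fixed ratio $N/n$, and fixed $\epsilon$. Every method is given the same almost-linear flow solver.}
\label{tab}
\end{table}

Section~\ref{sec:pre} recalls the divergence, minimum-cost flows, and submodular functions.
Section~\ref{sec:pwc} contains the results and their proofs.
We discuss earlier work in Sect.~\ref{sec:related} and conclude in Sect.~\ref{sec:conclusion}.

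\section{Preliminaries}\label{sec:pre}

\paragraph{Notations}
We write $[\![m]\!]=\{1,\dots,m\}$. The unit vector at index $u$ is $\e_u$, and $|\z|$ is the sum of the entries of $\z$.
Networks are directed and may have parallel arcs. Paths and cycles are simple, and we identify them with the unit flows along them.

\paragraph{Partial Wasserstein divergence}
For source masses $\mathbf a$, target capacities $\mathbf b$, and costs $\mathbf C$, the divergence is
\[
\mathcal{PW}^2=\min\Bigl\{\textstyle\sum_{i,j}C_{ij}P_{ij}\ \Bigm|\ \mathbf P\ge0,\ \ \sum_jP_{ij}=a_i,\ \ \sum_iP_{ij}\le b_j\Bigr\}.
\]
In~\cite{kawano}, $C_{ij}$ is a squared Euclidean distance. Our algorithms take an arbitrary cost matrix as input.

\paragraph{Minimum-cost flow}
Let $H$ be a network with a sink $t$, integer capacities, integer costs $c$, and no negative cycle.
A \emph{supply} $\z$ is a nonnegative integer vector on the nodes other than $t$.
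We denote by $\mu_H(\z)$ the least cost of a flow that sends $\z$ to $t$, with $\mu_H(\z)=\infty$ if there is none.
Flows are taken to be integral. The residual network of a flow $g$ is $H[g]$.
A \emph{potential} is a function $\pi$ with $c(y,y')+\pi(y')-\pi(y)\ge0$ on every arc $(y,y')$.
Given a potential, Dijkstra's algorithm finds shortest paths in time $O(m\log m)$ on $m$ arcs.
We use three facts; see~\cite{amo} for the first two.
\begin{itemize}
\item[(F1)] The difference $g-f$ of two flows is a sum of paths and cycles of $H[f]$, which use each arc only in the direction given by the sign of $g-f$. Each path runs from a node where $g-f$ has positive net outflow to a node where it has negative net outflow. We call these paths and cycles, and their subpaths, \emph{conformal}. For a conformal $Q$, both $f+Q$ and $g-Q$ lie between $f$ and $g$ on every arc.
\item[(F2)] If $g$ is optimal for $\z$, then $H[g]$ has no negative cycle, and
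\[\dist_{H[g]}(y,t)=\mu_H(\z+\e_y)-\mu_H(\z)\qquad(y\ne t).\]
Augmenting along a shortest path gives an optimal flow for $\z+\e_y$. If all the distances to $t$ are finite, they form a potential for the new residual network.
\item[(F3)] With polynomially bounded integer data, an optimal flow on $m$ arcs can be found deterministically in time $m^{1+o(1)}$~\cite[Theorem~1.1]{brand}. Infinite capacities are replaced by a large polynomial bound.
\end{itemize}
An arc is \emph{free} if its flow lies strictly between its bounds.
The flow in (F3) can be made \emph{cycle-free}, meaning that the free arcs form an undirected forest, in additional time $O(m\log m)$.
To do so, insert the free arcs into a dynamic forest~\cite{st83}. Whenever a cycle closes, it has zero cost, and we push flow around it until an arc reaches a bound.
Computing all distances to $t$ is also a special case of (F3): give each node unit supply, and search backward from $t$ along the arcs that carry flow.

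\paragraph{Submodular function}
Write $\phi(s\mid S)=\phi(S\cup\{s\})-\phi(S)$ for the \emph{gain} of $s$.
A set function $\phi$ is monotone and submodular if the gains are nonnegative and do not increase as $S$ grows.
Then $\OPT=\max_{|S|\le K}\phi(S)$ satisfies, for every $S$,
\begin{equation}\label{eq:gap}
\OPT-\phi(S)\le K\max_s\phi(s\mid S).
\end{equation}
If $\phi(\emptyset)=0$, the greedy algorithm attains $(1-1/e)\OPT$~\cite{nwf}.

\section{Partial Wasserstein covering problem}\label{sec:pwc}

\subsection{Formulation}
Let $\mathcal D_\text{app}$, $\mathcal D_\text{dev}$, and $\mathcal D_\text{cand}$ have sizes $N=N_\text{app}$, $n=N_\text{dev}\le N$, and $M=N_\text{cand}$.
Each application point has mass $1/N$. The \emph{targets} are the development points and the selected candidates, and each has capacity $1/n$.
The PWC problem is to maximize
\[
\phi(S)=\mathcal{PW}^2(\mathcal D_\text{app},\mathcal D_\text{dev})-\mathcal{PW}^2(\mathcal D_\text{app},S\cup\mathcal D_\text{dev})
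\]
over $S\subseteq\mathcal D_\text{cand}$ with $|S|\le K$, where $1\le K\le M$.
The function $\phi$ is monotone and submodular by~\cite[Theorem~1]{kawano}, whose proof applies to any cost matrix.

Throughout, $M\le N^{O(1)}$ and the costs are integers in $[0,N^{O(1)}]$.
We write $N/n=p/q$ in lowest terms and multiply all masses by $qN=pn$.
An application point then has $q$ units, and a target has capacity $p$.
Let $F(S)$ be the optimal cost in these units, so that $\phi(S)=(F(\emptyset)-F(S))/(qN)$.

Fix $S$. Computing $F(S)$ is a flow problem, in which each target is joined to a common sink by an arc of capacity $p$. Let $\mathbf P$ be an integral, cycle-free optimal plan.
Let $I$ be the set of application points and $J$ the set of \emph{saturated} targets, that is, those with load $p$. The total mass is $pn$, so $|J|\le n$.
We define a network $G$ on $I\cup J\cup\{t\}$ that describes how spare capacity moves. It has three kinds of arcs.
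\begin{itemize}
\item A \emph{take arc} $(j,i)$ for each $j\in J$ and $i\in I$, with cost $C_{ij}$ and infinite capacity.
\item A \emph{release arc} $(i,j)$ for each $P_{ij}>0$, with cost $-C_{ij}$ and capacity $P_{ij}$. If $j\notin J$, the arc ends at $t$ instead.
\item An \emph{exit arc} $(j,t)$ for each $j\in J$, with cost $0$ and infinite capacity.
\end{itemize}
No arc leaves $t$, and a negative cycle would improve $\mathbf P$. Hence $G$ has no negative cycle.
For a candidate $s\notin S$, the network $G+s$ has an additional node $s$ with its own take arcs and exit arc.

\subsection{Sparsity of the PWC problem}
By a \emph{subnetwork} we mean a network obtained from $G$ by deleting take arcs.
A subnetwork $H$ is \emph{$k$-exact} if $\mu_H(\z)=\mu_G(\z)$ for every supply with $|\z|\le k$.

\begin{theorem}\label{thm:sparse}
If $H$ is $p$-exact, then every candidate $s\notin S$ satisfies
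\begin{equation}\label{eq:gain}
\phi(s\mid S)=-\mu_{H+s}(p\,\e_s)/(qN).
\end{equation}
Given $\mathbf P$ and a potential for $G$, we can construct a $p$-exact subnetwork
\begin{itemize}
\item[(i)] with $O(qN)$ arcs, in time $O(q^2N^2\log N)$, or
\item[(ii)] with $O(N+n^2)$ arcs, in time $N^{1+o(1)}n^2$.
\end{itemize}
Neither construction uses the unselected candidates.
\end{theorem}

We prove Theorem~\ref{thm:sparse} through four lemmas. The first expresses a gain as a flow cost.

\begin{lemma}\label{lem:flow}
$F(S\cup\{s\})-F(S)=\mu_{G+s}(p\,\e_s)$.
\end{lemma}
\noindent\textbf{Proof of Lemma~\ref{lem:flow}.}
Given a flow for $p\,\e_s$, add its take-arc values to $\mathbf P$ and subtract its release-arc values.
The entries stay nonnegative and the row sums are unchanged. No old target gains load, and $s$ receives at most $p$ units. This proves ``$\le$''.

Conversely, let $\mathbf P'$ be an optimal integral plan for $S\cup\{s\}$.
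View $\mathbf P'-\mathbf P$ as a flow between $I$ and all the targets, with increases directed toward $I$ and decreases directed away from $I$.
Decompose it into cycles and paths.
Each path starts at a target whose load increases, which is either $s$ or an old unsaturated target. No arc enters $s$.
Cut each path from $s$ at the first old unsaturated target on it, if there is one.

Every piece that does not start at $s$ is now a cycle, or a path from an old unsaturated target to an old target.
A small multiple of such a piece can be applied to $\mathbf P$, so its cost is nonnegative.
The at most $p$ remaining pieces, completed by exit arcs where needed, form a flow in $G+s$.
Send the rest of the $p$ units along $(s,t)$.
The resulting flow costs at most $F(S\cup\{s\})-F(S)$. \qed

\medskip
The second lemma shows that the flow from a single node $u$ determines which take arcs at $u$ can ever be needed.

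\begin{lemma}\label{lem:delete}
(a) Let $f$ be an optimal flow for $k\e_u$ in a subnetwork $H$, where $u\in J$. Deleting take arcs at $u$ that $f$ does not use preserves $\mu_H(\z)$ for all $|\z|\le k$.

(b) If $\mu_H(k\e_u)=\mu_G(k\e_u)$ for all $u\in J$, then $H$ is $k$-exact.
\end{lemma}
\noindent\textbf{Proof of Lemma~\ref{lem:delete}.}
(a) We may assume $\mu_H(\z)<\infty$. Among the optimal flows for $\z$, choose $g$ with the least total flow on the arcs to be deleted. Suppose that $g$ uses such an arc $e$.
The net outflow of $g-f$ is $k-|\z|\ge0$ at $t$ and $z_y\ge0$ at each $y\notin\{u,t\}$.
Thus every path in the decomposition (F1) ends at $u$, and none contains $e$, which leaves $u$.
Hence $e$ lies on a conformal cycle $Q$, and $c(Q)\ge0$ because $f$ is optimal.
The flow $g-Q$ is therefore optimal for $\z$. It lies between $f$ and $g$ and has less flow on $e$. Since $f$ vanishes on the arcs to be deleted, this contradicts the choice of $g$.

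(b) Start from $G$ and, for each $u\in J$ in turn, delete the take arcs at $u$ that are not in $H$.
The current network always contains $H$, so it has an optimal flow for $k\e_u$ that lies in $H$. Part (a) applies at every step. \qed

\medskip
The third lemma says that a further unit from $u$ is most expensive when all earlier units also came from $u$.

\begin{lemma}\label{lem:exchange}
For every subnetwork $H$, all $u,v\in J$, and every integer $\ell\ge0$,
\[
\mu_H(\ell\e_v+\e_u)-\mu_H(\ell\e_v)\le\mu_H((\ell+1)\e_u)-\mu_H(\ell\e_u).
\]
\end{lemma}
\noindent\textbf{Proof of Lemma~\ref{lem:exchange}.}
All terms are finite because of the exit arcs. Let $f$ and $g$ be optimal for $\ell\e_v$ and $(\ell+1)\e_u$, respectively.
The difference $g-f$ has positive net outflow only at $u$, and negative net outflow at $t$. So there is a conformal path $Q$ from $u$ to $t$.
The flows $f+Q$ and $g-Q$ have supplies $\ell\e_v+\e_u$ and $\ell\e_u$, and their total cost is $c(f)+c(g)$. \qed

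\medskip
The fourth lemma transfers a path from one residual network to another. Given $H$, we call the arcs of $G$ outside $H$ \emph{missing}.

\begin{lemma}\label{lem:transfer}
Let $u,v\in J$, and let $g_u,g_v$ be flows in $H$ that are optimal in $G$ for $\ell\e_u$ and $\ell\e_v$, respectively.
Let $\Pi$ be a path from $u$ to $t$ in $G[g_v]$ whose first arc $e$ is missing.
Then there is a path $Q$ from $u$ to $t$ with $c(Q)\le c(\Pi)$, whose missing arcs all lie on $\Pi$, such that either
\begin{itemize}
\item[(a)] $Q$ lies in $G[g_v]$ and avoids $e$, or
\item[(b)] $Q$ lies in $G[g_u]$ and starts with $e$.
\end{itemize}
\end{lemma}
\noindent\textbf{Proof of Lemma~\ref{lem:transfer}.}
The flow $g=g_v+\Pi$ has supply $\ell\e_v+\e_u$. It equals $1$ on the missing arcs of $\Pi$ and $0$ on the other missing arcs.
The difference $g-g_u$ has negative net outflow only at $t$ and possibly at $u$.
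As $e$ leaves $u$, it lies on a conformal cycle or on a conformal path that ends at $t$.

Suppose that $e$ lies on a conformal cycle $Z$. Then $c(Z)\ge0$, since $Z$ is a cycle of $G[g_u]$.
The flow $g'=g-Z$ has the same supply as $g$ and no greater cost. It vanishes on $e$ and is at most $g$ on every missing arc.
Decompose $g'-g_v$ into one path $Q$ from $u$ to $t$ and cycles of $G[g_v]$.
The cycles have nonnegative cost, so $c(Q)\le c(g')-c(g_v)\le c(\Pi)$. This gives (a).

Otherwise, let $Q$ be the part of the conformal path from $u$ to $t$. It lies in $G[g_u]$, starts with $e$, and uses only missing arcs on which $g$ is positive.
The flow $g-Q$ has supply $\ell\e_v$, so $c(g-Q)\ge c(g_v)$. Hence $c(Q)\le c(\Pi)$, which gives (b). \qed

\medskip
Construction (i) is Algorithm~\ref{alg:sparse}. It maintains a separate flow $g_v$ for each $v\in J$ and increases all their values by one in each phase.
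We write $H_v^+$ for $H[g_v]$ with all the take arcs at $v$ added.

\begin{algorithm}[h]
\caption{Construction of a $p$-exact subnetwork}\label{alg:sparse}
\begin{algorithmic}[1]
\State \textbf{Input:} $G$ and a potential $\pi$ for $G$
\State $H\gets$ the release and exit arcs; \ $g_v\gets0$ and $\pi_v\gets\pi$ for all $v\in J$
\For{$k=1,\dots,p$}
\State For each $v\in J$, compute $w(v,u)=\dist_{H_v^+}(v,u)$ for all $u\in J\cup\{t\}$, using $\pi_v$.\label{line:w}
\State In the graph on $J\cup\{t\}$ with arc lengths $w$, compute the distances $\delta$ to $t$ and a shortest-path tree.\label{line:meta}
\State For each tree arc $(v,u)$, add to $H$ the first arc of the path found for $w(v,u)$, if it is missing.\label{line:add}
\State For each $v\in J$, compute $\dist_{H[g_v]}(\cdot,t)$ using $\pi_v$, and store it as the new $\pi_v$.\label{line:pot}
\State For each $v\in J$, augment $g_v$ by one unit along a shortest path from $v$ to $t$ in $H[g_v]$.
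\EndFor
\State \textbf{Output:} $H$
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Proof of Theorem~\ref{thm:sparse}.}
An optimal flow for $p\,\e_s$ in $G+s$ delivers a supply $\z$ with $|\z|\le p$ to the nodes of $I$ and then routes it in $G$.
If $H$ is $p$-exact, this supply can be routed in $H$ at the same cost. Lemma~\ref{lem:flow} now gives Eq.~\eqref{eq:gain}.

\emph{Construction (i).}
We show that after phase $k$ the subnetwork $H$ is $k$-exact, each $g_v$ lies in $H$ and is optimal in $G$ for $k\e_v$, and each $\pi_v$ is a potential for the \emph{whole} network $G[g_v]$.
This holds for $k=0$. Consider phase $k\ge1$. Let $H$ and $H'$ denote the subnetwork before and after Line~\ref{line:add}, and let $g_v$ denote the flows before augmentation. Missing arcs are those outside $H$.

First, we claim that $w(v,u)\ge\pi(v)-\pi(u)$, so that Dijkstra's algorithm applies in Line~\ref{line:meta}.
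Let $\Pi$ be a path from $v$ to $u\ne v$ in $G[g_v]$.
Then $g_v+\Pi$ decomposes into a path $Q$ from $v$ to $u$ in $G$ and a flow for $(k-1)\e_v$.
The latter costs at least $c(g_v)$. Hence $c(\Pi)\ge c(Q)\ge\pi(v)-\pi(u)$.

Second, we claim that
\begin{equation}\label{eq:lower}
\dist_{G[g_v]}(v,t)\ge\delta(v)\qquad(v\in J).
\end{equation}
Let $\Pi$ be a path from $v$ to $t$ in $G[g_v]$. We prove $c(\Pi)\ge\delta(v)$, for all $v$ simultaneously, by induction on the number of missing arcs of $\Pi$ other than its first arc.
If there are none, $\Pi$ lies in $H_v^+$ and $c(\Pi)\ge w(v,t)\ge\delta(v)$.
Otherwise, let $u$ be the tail of the first such arc. Split $\Pi$ at $u$ into a prefix, which lies in $H_v^+$, and a suffix. Apply Lemma~\ref{lem:transfer} to the suffix.
In case (a), replace the suffix by $Q$ and remove any cycles. The cost does not increase and the count decreases, so the induction hypothesis applies.
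In case (b), $Q$ has a smaller count as a path from $u$ in $G[g_u]$. Thus $c(Q)\ge\delta(u)$, and $c(\Pi)\ge w(v,u)+\delta(u)\ge\delta(v)$.

Third, we claim that
\begin{equation}\label{eq:upper}
\dist_{H'[g_v]}(v,t)\le\delta(v)\qquad(v\in J).
\end{equation}
We use induction on the depth of $v$ in the tree. Let $u$ be its parent.
The path found for $w(v,u)$ lies in $H'[g_v]$, because only its first arc can be missing. This settles the case $u=t$.
If $u\ne t$, then (F2) and Lemma~\ref{lem:exchange}, applied in $H'$, give
\[
\dist_{H'[g_v]}(u,t)\le\dist_{H'[g_u]}(u,t)\le\delta(u).
\]
Hence $\dist_{H'[g_v]}(v,t)\le w(v,u)+\delta(u)=\delta(v)$.

Equations~\eqref{eq:lower} and~\eqref{eq:upper} together with (F2) show that $\mu_{H'}(k\e_v)=\mu_G(k\e_v)$ for all $v\in J$.
By Lemma~\ref{lem:delete}(b), $H'$ is $k$-exact.
Applying this to the supplies $(k-1)\e_v+\e_y$ shows that the distances in Line~\ref{line:pot} equal the distances in $G[g_v]$.
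They are finite: every node of $J$ has an exit arc, and every node of $I$ has either a residual release arc or a reversed take arc.
By (F2), the invariant holds after augmentation.

There are at most $qN$ release arcs, since $\mathbf P$ is integral with total mass $qN$. The algorithm adds at most $pn=qN$ take arcs.
Thus $H$ and each $H_v^+$ have $O(qN)$ arcs.
A phase runs Dijkstra's algorithm at most $2n$ times on such networks and once on $n+1$ nodes.
The total time is $O(pn\cdot qN\log N)=O(q^2N^2\log N)$.

\emph{Construction (ii).}
Start from $G$. For each $u\in J$ in turn, compute a cycle-free optimal flow $f$ for $p\,\e_u$ in the current network, and delete the take arcs at $u$ that $f$ does not use.
The result is $p$-exact by Lemma~\ref{lem:delete}(a). The time is $n\cdot(Nn)^{1+o(1)}$ by (F3).

Since $\mathbf P$ is cycle-free, the release arcs form a forest on $I\cup J\cup\{t\}$.
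So there are at most $N+n$ of them, and at most $n$ nodes of $I$ have more than one.
Now consider an arc $(u,i)$ that is kept. It is free for $f$, and there are three cases.
\begin{itemize}
\item The node $i$ meets another free arc. The other endpoint of that arc is in $(J\cup\{t\})\setminus\{u\}$ and differs for different $i$, as $f$ is cycle-free. This case occurs at most $n$ times.
\item The node $i$ has several release arcs. This case occurs at most $n$ times.
\item Otherwise, all flow through $i$ enters by $(u,i)$ and saturates the only release arc of $i$, so $f(u,i)=q$. The outflow of $u$ is at most $2p$, because its supply and its incoming capacity both equal $p$. This case occurs at most $2p/q=2N/n$ times.
\end{itemize}
Summing over $u$, at most $2N+2n^2$ take arcs remain. \qed

\subsection{Algorithms}

\paragraph{Exact greedy algorithm}
The algorithm \texttt{PW-greedy-sparse} builds a $p$-exact subnetwork at each step, evaluates every candidate on it, and selects the best one.

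\begin{theorem}\label{thm:gains}
For any $S$, all gains $\phi(s\mid S)$ can be computed exactly and deterministically in the time $T$ of Eq.~\eqref{eq:T}.
Hence the greedy algorithm, with ratio $1-1/e$, runs in time $O(KT)$.
If $p$ is bounded, the gains can be obtained from an optimal integral plan for $S$ and an optimal dual solution in time $O(N(N+M)\log N)$, using only Dijkstra's algorithm.
\end{theorem}
\noindent\textbf{Proof of Theorem~\ref{thm:gains}.}
By (F3), we obtain $\mathbf P$ and the potential $\dist_G(\cdot,t)$ in time $(N(n+M))^{1+o(1)}$.
Build $H$ by Theorem~\ref{thm:sparse}. For each $s\notin S$, evaluate Eq.~\eqref{eq:gain} by (F3) on $H+s$, which has only $N+1$ more arcs than $H$.
Constructions (i) and (ii) give the two terms of Eq.~\eqref{eq:T}.

For the last claim, let $\lambda_j\ge0$ be the optimal dual prices of the targets. They vanish at unsaturated targets.
By complementary slackness, $\pi(j)=-\lambda_j$, $\pi(i)=-\min_j(C_{ij}+\lambda_j)$, and $\pi(t)=0$ define a potential for $G$.
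It extends to $s$ because no arc enters $s$.
Use construction (i), which does not need $\mathbf P$ to be cycle-free. Then evaluate each candidate by $p$ shortest-path augmentations in $H+s$. Since $q\le p$, the bound follows. \qed

\paragraph{Removing the dependence on the budget}
The factor $K$ disappears if many points are selected between two computations of the gains.
Define $L_\tau(S)=\{s\mid\phi(s\mid S)\ge\tau\}$ for $\tau>0$.
This set is disjoint from $S$, shrinks as $S$ grows, and is found by one application of Theorem~\ref{thm:gains}.

\begin{algorithm}[h]
\caption{Data selection with polylogarithmically many gain computations (\texttt{PW-threshold-sparse})}\label{alg:threshold}
\begin{algorithmic}[1]
\State $S\gets\emptyset$, \ $\eta\gets\epsilon/4$, \ $\tau_0\gets\max_s\phi(s\mid\emptyset)$; \ if $\tau_0=0$, output $S$
\For{$\tau=\tau_0,(1-\eta)\tau_0,(1-\eta)^2\tau_0,\dots$ as long as $\tau\ge\eta\tau_0/K$}
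\While{$|S|<K$ and $L_\tau(S)\ne\emptyset$}
\State Put $L\gets L_\tau(S)$ in a uniformly random order $s_1,s_2,\dots$.
\State By binary search, find the least $\ell$ with $|L_\tau(S\cup\{s_1,\dots,s_\ell\})|\le(1-\eta)|L|$.
\State Add the first $\min\{\ell,K-|S|\}$ of these points to $S$.
\EndWhile
\EndFor
\State \textbf{Output:} $S$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:approx}
For $0<\epsilon<1$, Algorithm~\ref{alg:threshold} returns $S$ with $|S|\le K$ and
\[\mathbb E[\phi(S)]\ge(1-1/e-\epsilon)\,\OPT\]
in time $O(\epsilon^{-2}\log^3(2M/\epsilon)\cdot T)$.
In particular, let $\epsilon$ be fixed and $M\ge N$. If $q=N^{o(1)}$ or $n^2\le N$, the time is $MN^{1+o(1)}$ for every $K$.
\end{theorem}
\noindent\textbf{Proof of Theorem~\ref{thm:approx}.}
There are $O(\eta^{-1}\log(K/\eta))$ thresholds.
Each pass of the inner loop either exhausts the budget or shrinks $L_\tau(S)$ by the factor $1-\eta$. So there are $O(\eta^{-1}\log 2M)$ passes per threshold.
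Each pass computes all the gains $O(\log 2M)$ times. This proves the time bound.

For the ratio, reveal the random orders one point at a time. Whether a further point is added depends only on the points revealed so far.
Suppose that a point is about to be added to the current set $S'$ at threshold $\tau$.
Either $\tau=\tau_0$ or the previous threshold has been exhausted, so all gains are at most $\tau/(1-\eta)$.
By Eq.~\eqref{eq:gap}, $\tau\ge(1-\eta)(\OPT-\phi(S'))/K$.
The new point is uniform on the unrevealed part of $L$. That part contains $L_\tau(S')$, which has more than $(1-\eta)|L|$ elements.
Its conditional expected gain is therefore at least
\[(1-\eta)\tau\ge(1-\eta)^2(\OPT-\phi(S'))/K.\]

Let $X_i$ be $\OPT$ minus the value of the first $i$ selected points, and let $X_i=0$ if fewer than $i$ points are selected.
Then $\mathbb E X_{i+1}\le(1-(1-\eta)^2/K)\,\mathbb EX_i$, and so
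\[\mathbb EX_K\le e^{-(1-\eta)^2}\OPT\le(1/e+2\eta)\OPT.\]
If fewer than $K$ points are selected, all final gains are below the last threshold, which is less than $2\eta\tau_0/K$.
Equation~\eqref{eq:gap} then gives $\OPT-\phi(S)\le2\eta\tau_0\le2\eta\,\OPT$.
In all cases $\OPT-\phi(S)\le X_K+2\eta\,\OPT$, and the theorem follows. \qed

\subsection{Lower bounds}
Both reductions use a candidate set different from $\mathcal D_\text{app}$, as the formulation of~\cite{kawano} permits.

The \emph{orthogonal vectors} problem asks whether two sets of $N$ vectors in $\{0,1\}^d$ contain an orthogonal pair, one vector from each.
An algorithm with time $N^{2-\gamma}d^{O(1)}$, for fixed $\gamma>0$, would refute the strong exponential time hypothesis~\cite{williams}.
The next proposition shows that the same is true of a truly subquadratic constant approximation for PWC, even if the input is given as points rather than as a matrix.

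\begin{proposition}\label{prop:ov}
Orthogonal vectors reduces in linear time to finding any constant-factor approximate solution of PWC with $N=n=M$, $K=1$, and squared Euclidean costs in dimension $3d+1$.
\end{proposition}
\noindent\textbf{Proof of Proposition~\ref{prop:ov}.}
Map each vector $\mathbf a$ of the first set to the application point $(\mathbf a,\mathbf 1-\mathbf a,\mathbf 0,0)$.
Map each vector $\mathbf b$ of the second set to the candidate $(-\mathbf b,\mathbf 0,\mathbf 1-\mathbf b,0)$.
Their squared distance is $2d+2\langle\mathbf a,\mathbf b\rangle$.
Place all development points at $(\mathbf 0,\mathbf 0,\mathbf 1,1)$, at squared distance $2d+1$ from every application point.
A candidate has gain $1/N$ if it belongs to an orthogonal pair, and gain $0$ otherwise.
It remains to test the returned candidate, in time $O(Nd)$. \qed

\medskip
Finally, we show why the arithmetic of the sizes matters for exact gains.
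Let $\mathbf A,\mathbf E$ be $M\times m$ matrices and $\mathbf B$ an $m\times m$ matrix, all with integer entries in $[0,U]$, where $U\le m^{O(1)}$.
The \emph{negative triangle} problem asks whether $A_{sv}+B_{vx}<E_{sx}$ for some $s,v,x$.
Exhaustive search takes time $Mm^2$. For $M=m$, the problem is subcubically equivalent to all-pairs shortest paths~\cite{vww}, and to our knowledge no $m^{2+o(1)}$-time algorithm is known.

\begin{proposition}\label{prop:tri}
For each integer $R\ge2$, the negative triangle problem reduces to finding a candidate of maximum gain $\phi(s\mid\emptyset)$ in a PWC instance with $M$ candidates, $n=2m+2$, and $N=Rn-1$.
The reduction takes time nearly linear in $N(n+M)$, and the costs can be taken to be squared Euclidean distances in dimension $O(N+\log M)$.
\end{proposition}
\noindent\textbf{Proof of Proposition~\ref{prop:tri}.}
Here $q=n$ and $p=Rn-1$.
The development points are $m$ \emph{hubs} $v\in[\![m]\!]$, $m+1$ \emph{homes} $x\in\{0,\dots,m\}$, and one spare point.
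Each hub and each home owns $R$ application points, and the spare point owns $R-1$.
Thus each hub and each home owns exactly one unit more than its capacity.

Put $W=2mU$ and $E_{s0}=W-\sum_vA_{sv}-\sum_{x\ge1}E_{sx}\in[0,W]$.
An application point has cost $0$ to its owner.
A point of hub $v$ has cost $A_{sv}$ to candidate $s$.
A point of home $x$ has cost $E_{sx}$ to $s$ and, if $x\ge1$, cost $B_{vx}$ to hub $v$.
All other costs are $W$.

Fix $s$ and define prices on the targets as follows:
\[
\lambda_v=A_{sv}\ \text{ at hubs},\qquad
\lambda_x=\min\bigl\{E_{sx},\ \min_v(A_{sv}+B_{vx})\bigr\}\ \text{ at homes } x\ge1.
\]
The price is $E_{s0}$ at home $0$, and zero at the spare point and at $s$.
If $j$ owns $i$, then $C_{ij'}+\lambda_{j'}\ge\lambda_j$ for every target $j'$.
Summing this over any plan gives
\[F(\{s\})\ge\sum_j(Rn-p)\lambda_j=\sum_j\lambda_j.\]
This bound is attained. Each hub sends one unit to $s$. Each home sends one unit by its cheapest option: either directly to $s$, or to a hub, which then sends one more of its own units to $s$.
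A hub sends at most $m+1$ units, and $s$ receives $2m+1\le p$ units, so the plan is feasible. Therefore
\[
F(\{s\})=W-\sum_{x\ge1}\max\bigl\{0,\ E_{sx}-\min_v(A_{sv}+B_{vx})\bigr\}.
\]
If any candidate lies in a negative triangle, so does every candidate of maximum gain. We test the returned one in time $O(m^2)$.

For Euclidean costs, place application point $i$ at $(\e_i,\mathbf 0)$ and each development point or candidate $j$ at $(-\mathbf C_{\cdot j},\mathbf u_j)$.
The integer vector $\mathbf u_j$ is chosen to make the norms of all the latter points equal. Greedy subtraction of squares finds it with $O(\log N)$ coordinates.
The squared distances are $2C_{ij}$ plus a common constant, which only doubles $\phi$. \qed

\medskip
Thus the term $Mn^2$ in Eq.~\eqref{eq:T} matches the cost of exhaustive search for negative triangles.
For $M=N=2n$, an exact greedy step takes time $N^{2+o(1)}$. The same bound for $M=N=2n-1$ would detect negative triangles in almost-quadratic time.

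\section{Related work}\label{sec:related}

\paragraph{Data selection by optimal transport}
PWC, its submodularity, and the quasi-greedy algorithms are due to Kawano et al.~\cite{kawano}.
Related submodular objectives appear in prototype selection~\cite{spot,uniprot}.
Chanda et al.~\cite{uniprot} approximate the gains by keeping the current plan fixed, and prove a data-dependent ratio for that rule.
Their objective has no development dataset to subtract. In PWC the subtraction is essential, because the gain can be arbitrarily small compared with the divergence and can arise entirely from long chains of reassignments.

\paragraph{Disjoint paths and sparse preservers}
Lov\'asz~\cite{lovasz} showed that all connectivities from a root are preserved by a subgraph whose in-degrees equal those connectivities. Lemma~\ref{lem:delete} is a version of this principle with costs and arbitrary supplies.
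Suurballe and Tarjan~\cite{suurballe} found shortest pairs of disjoint paths from a root to all nodes.
The closest work is that of Bil\`o et al.~\cite{bilo}, who treat $p$ disjoint paths on $V$ nodes in time $O(pV^2(p+\log V))$ and construct a preserver with $p(V-1)$ arcs.
The phase structure of Algorithm~\ref{alg:sparse} and the count of missing arcs in its analysis are theirs, and Lemma~\ref{lem:transfer} plays the role of their suboptimality property.
For bounded $p$, their theorem could be combined with Lemma~\ref{lem:flow} to compute the gains.
Applied to our whole network, however, its bound is larger than ours by a factor of about $(N/n)^2$ when $M=N$.
We avoid this loss by running phases only for the saturated targets. We also show that the resulting subnetwork serves every new point, and we give construction (ii) for arbitrary sizes.

\paragraph{Sensitivity analysis and flow solvers}
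In the assignment problem, one extreme dual solution gives the marginal values of all agents on one side~\cite{leonard}. This corresponds to $p=1$.
Lemmas~\ref{lem:delete} and~\ref{lem:exchange} belong to the theory of substitutes in network flows~\cite{gale,murota}.
We use the solver of~\cite{brand} only as a black box. A recent preprint~\cite{nearlinear} gives a solver with near-linear expected time, which would make the $N^{o(1)}$ factors polylogarithmic.

\paragraph{Fast submodular maximization}
Threshold greedy~\cite{bv} and stochastic greedy~\cite{lazier} reduce the number of evaluations to about $M$, which still means about $M$ transport problems.
Algorithm~\ref{alg:threshold} uses adaptive sequencing~\cite{brs} with binary search~\cite{fast}.
These methods were designed to reduce the number of parallel rounds. They reduce sequential time here because Theorem~\ref{thm:gains} evaluates all the gains of a round together.

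\section{Conclusion}\label{sec:conclusion}
We showed that one sparse network determines the exact gain of every candidate in PWC.
For polynomially bounded integer costs and $M\ge N$, this yields an expected ratio of $1-1/e-\epsilon$ in almost-linear time whenever the size ratio has a subpolynomial denominator or $n^2\le N$.

Some limitations remain.
For other sizes our bound is not almost linear. Proposition~\ref{prop:tri} concerns exact gains only, so an almost-linear approximation for all sizes is open.
Discarding fewer than $n$ application points always makes the ratio an integer, but the guarantee then refers to the modified instance.
The final network is sparse, yet its construction can still use memory comparable to the cost matrix.
Finally, our results are theoretical, and we have not evaluated the algorithms experimentally.

\end{document}
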